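# Exponential instability of the $p$-version of the Virtual Element Method with monomial moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antonietti, Mascotto and Verani analysed a two-dimensional Virtual Element Method whose internal moments are taken against an orthonormal basis. They bounded its stability constants, and the number of smoothing steps of a $p$-multigrid algorithm, by powers of the degree $p$. We prove that neither result extends to the original Virtual Element stabilization, which uses scaled monomials. Its coercivity constant decays exponentially on every polygon $E$. If $E$ is convex, this constant equals $\rho(E)^{-2p+o(p)}$, where $\rho(E)>1$ is determined by the ellipses contained in $E$; for a square, $\rho=\Gamma(1/4)^2/(2\pi^{3/2})$. On every fixed mesh, and in exact arithmetic, the original method diverges exponentially: along a subsequence for some analytic loads, and along the whole sequence for an explicit harmonic function with nonhomogeneous boundary data. Finally, the W-cycle with Richardson smoothing needs exponentially many steps to halve the error on all levels, even in orthonormal coordinates. We determine the exponent on meshes of convex polygons.

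## Introduction

The Virtual Element Method (VEM) was introduced in [2] with a stabilization given by the Euclidean product of the degrees of freedom, the internal ones being moments against scaled monomials. For a fixed degree this choice is well understood, and the internal moments can even be omitted [5].

Less is known when the degree $p$ grows. The $p$ and $hp$ error estimates of [3] assume stability constants independent of $p$. Algebraic bounds were proved in [4] for a different stabilization. Bases and stabilizations were compared numerically in [9, 11], and [11] reports that computed stability constants typically depend only mildly on $p$. See [12] for a survey.

The closest work is that of Antonietti, Mascotto and Verani [1]. They kept the Euclidean stabilization, but replaced the monomials with an $L^2$-orthonormal basis. For this method they proved the coercivity bound $\alpha_*(p)\gtrsim p^{-6}$, and the convergence of a W-cycle with algebraically many smoothing steps [1, Theorems 1.1 and 3.6]. Their proofs rely on orthonormality [1, Remark 1]. For monomials they observed exponentially growing condition numbers [1, Table 1]. A condition number depends on the coordinates, so this leaves open whether their theorems hold for the original bilinear form, once it is written in a good basis.

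We show that they do not, and we measure the failure. For a polygon $E$ with closed convex hull $K$, set

$$
\eta_K(\zeta)=\inf_{\mathcal E\subset K}g_{\mathcal E}(\zeta),\qquad 
\log\rho(E)=\sup_{\zeta\in\mathbb C\setminus K}\big(\eta_K(\zeta)-g_E(\zeta)\big).\tag{1}
$$

Here $\mathcal E$ ranges over filled ellipses, segments included. The function $g_\omega$ is the Green function of $\mathbb C\setminus\overline\omega$ with pole at infinity, extended by zero. We prove that $\rho(E)>1$ and that the coercivity constant of the original method is at most $\rho(E)^{-2p+o(p)}$, with equality for convex $E$. We then deduce a Runge-type divergence of the method and an exponential lower bound for the multigrid algorithm. We know of no earlier proof that this stabilization is exponentially unstable.

The cause is that the original stabilization implicitly solves $\Delta r=f$ with $f$ of degree $p-2$ and $r$ of degree $p$. On an ellipse this is stable, because the Dirichlet problem has a polynomial solution of the right degree. On a polygon, every solution may be exponentially large.

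Section 1 reduces stability to this polynomial problem, which is solved in Section 2. Section 3 contains the divergence results, Section 4 treats the multigrid algorithm, and Section 5 computes $\rho$ for the square. All results are asymptotic in $p$ on a fixed mesh.

We identify $\mathbb R^2$ with $\mathbb C$ and use the usual Sobolev norms. The real polynomials of degree at most $p$ form the space $\mathbb P_p$, and the harmonic ones form $\mathbb H_p$. We write $x\lesssim y$ if $x\le Cy$, and $x\preceq y$ if $x\le Cp^Cy$. The relation $x\asymp y$ means $x\preceq y\preceq x$. The constant $C$ depends only on the mesh and on parameters fixed before $p$.

## 1 The model problem and the Virtual Element Method with monomial moments

### 1.1 The discrete problem

Let $\mathcal T$ be a fixed conforming decomposition of a polygon $\Omega$ into simple polygons. We consider $-\Delta u=f$ with $u\in H^1_0(\Omega)$, and write $a^E(u,v)=(\nabla u,\nabla v)_{0,E}$. Unless stated otherwise, $p\ge2$. The local space is

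$$
V_p(E)=\{v\in H^1(E):\ \Delta v\in\mathbb P_{p-2},\ v|_{\partial E}\in\mathbb B_p(\partial E)\},
$$

where $\mathbb B_p(\partial E)$ consists of the continuous edgewise polynomials of degree at most $p$. The degrees of freedom are the values at the Gauss–Lobatto nodes of the edges, vertices included, and the moments

$$
\frac1{|E|}\int_E v\,q_\alpha,\qquad q_\alpha=\Big(\frac{x-x_E}{h_E}\Big)^\alpha,\quad|\alpha|\le p-2 .
$$

Here $x_E$ is the barycenter and $h_E$ the diameter of $E$. Continuous gluing gives a space $\widehat V_p$, and $V_p=\widehat V_p\cap H^1_0(\Omega)$.

Let $\Pi^0_{p-2}$ be the elementwise $L^2$ projector onto $\mathbb P_{p-2}$. Let $\Pi^\nabla_p$ be the $a^E$-orthogonal projector onto $\mathbb P_p$ that preserves the mean on $E$ (on $\partial E$ if $p=1$). With $S^E(u,v)=\sum_i\mathrm{dof}_i(u)\,\mathrm{dof}_i(v)$, set

$$
a_p^E(u,v)=a^E(\Pi^\nabla_pu,\Pi^\nabla_pv)+S^E(u-\Pi^\nabla_pu,\,v-\Pi^\nabla_pv),\qquad a_p=\sum_E a_p^E .
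$$

The method seeks $u_p\in V_p$ such that

$$
a_p(u_p,v)=(f,\Pi^0_{p-2}v)_{0,\Omega}\qquad\forall v\in V_p.\tag{2}
$$

We call the elements of $V_p(E)\cap H^1_0(E)$ *bubbles*. Extended by zero, they belong to $V_p$. The projector $\Pi^0_{p-2}$ maps them bijectively onto $\mathbb P_{p-2}$.

We use the following standard inverse estimates freely.

* On $\mathbb P_p$, the norms of $H^{-1}(E)$, $L^2(E)$, $H^1(E)$ and $C^k(\overline E)$, $k\le2$, are equivalent in the sense of $\asymp$.
* On $\mathbb B_p(\partial E)$, the same holds for the $L^2$ norm, the $H^{1/2}$ norm and the Euclidean norm of the nodal values.

See [1, 4] for the negative norm and for the nodal values. These estimates imply

$$
\|v\|_{1,E}\asymp\|v\|_{0,\partial E}+\|\Pi^0_{p-2}v\|_{0,E}\qquad\forall v\in V_p(E).\tag{3}
$$

Indeed, the harmonic extension $w$ of $v|_{\partial E}$ satisfies $\|w\|_{1,E}\preceq\|v\|_{0,\partial E}$. Moreover, $|v-w|_{1,E}^2=-(\Delta v,\Pi^0_{p-2}v-w)_{0,E}$ and $\|\Delta v\|_{0,E}\preceq\|\Delta v\|_{-1,E}=|v-w|_{1,E}$. The reverse bound is the trace inequality.

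### 1.2 The stability constant

Let $\alpha_*(p,E)$ be the largest constant such that $\alpha_*(p,E)|v|_{1,E}^2\le a_p^E(v,v)$ on $V_p(E)$.

**Theorem 1.1.** *For every simple polygon $E$, we have $\rho(E)>1$ and*

$$
\limsup_{p\to\infty}\alpha_*(p,E)^{1/p}\le\rho(E)^{-2}.
$$

*If $E$ is convex, the limit exists and equals $\rho(E)^{-2}$.*

*Proof.* Combine Lemma 1.3 and Theorem 2.1 below. ∎

We first show that the monomial moments add essentially nothing to the stabilization. For fixed $p$, this was observed in [5].

**Lemma 1.2.** *For all real $(c_\alpha)_{|\alpha|\le p-2}$ there is $r\in\mathbb P_p$ with $\Delta r=\sum c_\alpha q_\alpha$ and $\|\nabla r\|_{\infty,E}^2\lesssim\sum c_\alpha^2$. Moreover,*

$$
S^E(k,k)\asymp\|k\|_{0,\partial E}^2\qquad\forall k\in\ker\Pi^\nabla_p.\tag{4}
$$

*Proof.* We may assume $x_E=0$ and $h_E=1$, so that $\theta=\max_{\overline E}|x|<1$. Define

$$
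r_\alpha(z)=\frac14\operatorname{Re}\int_0^z\!\!\int_0^{\bar z}\Big(\frac{s+t}2\Big)^{\alpha_1}\Big(\frac{s-t}{2i}\Big)^{\alpha_2}dt\,ds\ \in\mathbb P_{|\alpha|+2}.
$$

Since $\Delta=4\partial_z\partial_{\bar z}$, we have $\Delta r_\alpha=q_\alpha$. The integrand has modulus at most $\theta^{|\alpha|}$ for $|s|,|t|\le\theta$, so $\|\nabla r_\alpha\|_{\infty,E}\le\theta^{|\alpha|}$. The first claim follows from $\sum_\alpha\theta^{2|\alpha|}<\infty$.

If $k\in\ker\Pi^\nabla_p$, Green's formula gives

$$
(k,\Delta r)_{0,E}=(k,\partial_nr)_{0,\partial E}\qquad\forall r\in\mathbb P_p.\tag{5}
$$

Taking $r=r_\alpha$, we see that the squared moments of $k$ sum to at most $C\|k\|^2_{0,\partial E}$. The nodal part of $S^E(k,k)$ is $\asymp\|k\|^2_{0,\partial E}$. ∎

In particular, $a_p^E(v,v)\preceq|v|_{1,E}^2$, by the trace and Poincaré inequalities.

Let $\Delta_p:\mathbb P_p\to\mathbb P_{p-2}$ be the Laplacian, which is onto, and let $\Delta_p^*$ be its $L^2(E)$ adjoint. Set

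$$
M_p(E)=\max_{f\in\mathbb P_{p-2},\ \|f\|_{0,E}=1}\ \min\{\|r\|_{0,E}:\ r\in\mathbb P_p,\ \Delta r=f\}.
$$

Testing $\Delta r=1$ with a fixed function in $C_c^\infty(E)$ shows that $M_p\gtrsim1$. Since $1/M_p$ is the smallest singular value of $\Delta_p^*$, we can fix $\mu_p\in\mathbb P_{p-2}$ with

$$
\|\mu_p\|_{0,E}=1,\qquad\|\Delta_p^*\mu_p\|_{0,E}=1/M_p(E).\tag{6}
$$

**Lemma 1.3.** *We have $\alpha_*(p,E)\asymp M_p(E)^{-2}$. In addition, every bubble $b$ satisfies*

$$
a_p^E(b,b)\preceq\|\Delta_p^*\Pi^0_{p-2}b\|_{0,E}^2.\tag{7}
$$

*Proof.* Put $y=\Delta_p^*\Pi^0_{p-2}b$. For $q\in\mathbb P_p$,

$$
a^E(\Pi^\nabla_pb,q)=-(b,\Delta q)_{0,E}=-(y,q)_{0,E},\qquad\int_E\Pi^\nabla_pb=\int_Eb=(y,x_1^2/2)_{0,E}.
$$

The Poincaré inequality gives $\|\Pi^\nabla_pb\|_{1,E}\lesssim\|y\|_{0,E}$. The trace of $b-\Pi^\nabla_pb$ is that of $-\Pi^\nabla_pb$, so (4) yields (7).

The bubble with $\Pi^0_{p-2}b=\mu_p$ has $|b|_{1,E}\gtrsim\|b\|_{0,E}\ge1$. Hence $\alpha_*\preceq M_p^{-2}$.

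Conversely, let $v\in V_p(E)$ and $k=v-\Pi^\nabla_pv$. Choose $r\in\mathbb P_p$ of least norm with $\Delta r=\Pi^0_{p-2}k$. By (5),

$$
\|\Pi^0_{p-2}k\|_{0,E}^2=(k,\partial_nr)_{0,\partial E}\preceq M_p\|k\|_{0,\partial E}\|\Pi^0_{p-2}k\|_{0,E}.
$$

Now (3) and (4) give $|k|_{1,E}^2\preceq M_p^2S^E(k,k)$. Therefore $|v|_{1,E}^2\preceq M_p^2a_p^E(v,v)$. ∎

## 2 Polynomial solutions of the Poisson equation

**Theorem 2.1.** *For every simple polygon $E$,*

$$
\liminf_{p\to\infty} M_p(E)^{1/p}\ge\rho(E)>1 .
$$

*If $E$ is convex, then $M_p(E)^{1/p}\to\rho(E)$.*

The lower bound is proved in Section 2.2 and the upper bound in Section 2.3.

### 2.1 Inscribed ellipses

Let $K$ be a closed convex polygon. Let $\mathcal A$ be the compact convex set of triples $(a,b,c)\in(\mathbb R^2)^3$ such that $a+b\cos t+c\sin t\in K$ for all real $t$. For $\eta\ge0$ and $\xi\in\mathbb C^2$, define

$$
D_\eta=\{a+b\cosh\eta+ic\sinh\eta:(a,b,c)\in\mathcal A\}\subset\mathbb C^2,\qquad Z(\xi)=\xi_1+i\xi_2 .
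$$

Shifting or reversing $t$ preserves $\mathcal A$. Thus $D_\eta$ is also the set of values $a+b\cos t+c\sin t$ with $|\operatorname{Im}t|=\eta$.

We need three published results. In the last two, $\mathcal V_K$ is the Siciak extremal function of $K\subset\mathbb R^2\subset\mathbb C^2$, that is, the supremum of $(\deg q)^{-1}\log|q|$ over nonconstant complex polynomials bounded by $1$ on $K$.

* **(R1)** [14, Section 5.5]. Let $\omega$ be a closed simple polygon or an ellipse. Every polynomial $Q(z)$ of degree at most $p$ satisfies $|Q|\le e^{pg_\omega}\|Q\|_{\infty,\omega}$. The Fekete polynomials $T_p$ satisfy $p^{-1}\log(|T_p|/\|T_p\|_{\infty,\omega})\to g_\omega$ locally uniformly outside $\omega$.
* **(R2)** (Burns, Levenberg and Ma'u [6, 7]; see [8, Sections 1–2].) The function $\mathcal V_K$ is continuous. Each point of $\mathbb C^2\setminus K$ lies on a curve $a+b\cos t+c\sin t$, with $(a,b,c)\in\mathcal A$, along which $\mathcal V_K=|\operatorname{Im}t|$. In particular, $\xi\in D_{\mathcal V_K(\xi)}$ for all $\xi$.
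* **(R3)** (Siciak [15].) If $F$ is holomorphic in $\{\mathcal V_K<\eta\}$, its uniform distance on $K$ from the complex polynomials of degree at most $p$ is at most $e^{-\eta p+o(p)}$.

The next lemma collects elementary facts about these sets, for which we claim no novelty.

**Lemma 2.2.**

1. *The sets $D_\eta$ are compact, convex and increasing in $\eta$. For $\eta>0$, they contain a neighbourhood of $K$ in $\mathbb R^2$.*
2. *Every polynomial $q$ of degree at most $p$ satisfies $|q|\le e^{p\eta}\|q\|_{\infty,K}$ on $D_\eta$.*
3. *For each ellipse $\mathcal E\subset K$ there is a holomorphic map $\xi_{\mathcal E}:\mathbb C\setminus\mathcal E\to\mathbb C^2$, of size $O(|z|)$ at infinity, with $Z(\xi_{\mathcal E}(z))=z$ and $\xi_{\mathcal E}(z)\in D_{g_{\mathcal E}(z)}$.*
4. *Let $\zeta\notin K$. If $\eta_K(\zeta)<\eta$, then $\zeta\in Z(D_\eta)$. If $\zeta\in Z(D_\eta)$, then $\eta_K(\zeta)\le\eta$.*

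*Proof.* (1) The set $D_\eta$ is a linear image of $\mathcal A$. Multiplying $b$ and $c$ by two numbers in $[0,1]$ preserves $\mathcal A$, which gives monotonicity. Taking $c=0$ shows that $x+\frac12(\cosh\eta-1)(x-y)\in D_\eta$ for $x,y\in K$. For a fixed interior point $y$, these points fill a strict dilation of $K$.

(2) Apply the maximum principle to the trigonometric polynomial $q(a+b\cos t+c\sin t)$.

(3) Let $a$ be the centre of $\mathcal E$, and $b,c$ its positively oriented semiaxes. Put

$$
\Xi(\tau)=a+b\,\frac{\tau+\tau^{-1}}2+c\,\frac{\tau-\tau^{-1}}{2i}.
$$

Then $Z\circ\Xi$ is the Joukowski map of $\{|\tau|>1\}$ onto $\mathbb C\setminus\mathcal E$, and $\Xi(\tau)\in D_{\log|\tau|}$. Take $\xi_{\mathcal E}=\Xi\circ(Z\circ\Xi)^{-1}$.

(4) The first implication follows from (1) and (3). For the second, let $\mathcal E$ be the ellipse of a triple that represents $\zeta$. The argument for (2) gives $|Q(\zeta)|\le e^{\eta\deg Q}\|Q\|_{\infty,\mathcal E}$ for every polynomial $Q(z)$. By (R1), $g_{\mathcal E}(\zeta)\le\eta$. ∎

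### 2.2 The lower bound

We compare the approximation of $u_\zeta(z)=\log|z-\zeta|$ by general and by harmonic polynomials.

**Lemma 2.3.** *Let $\zeta\notin K$ and $0<\eta<\eta_K(\zeta)$. There are $\pi_p\in\mathbb P_p$ such that*

$$
\|u_\zeta-\pi_p\|_{C^2(K)}\lesssim e^{-\eta p}.\tag{8}
$$

*On the other hand, for every simple polygon $E\subset K$,*

$$
|u_\zeta-h|_{1,E}\succeq e^{-pg_E(\zeta)}\qquad\forall h\in\mathbb H_p.\tag{9}
$$

*Proof.* Choose $\eta'\in(\eta,\eta_K(\zeta))$. The compact convex set $Z(D_{\eta'})$ does not contain $\zeta$. So $\log(Z(\xi)-\zeta)$ has a holomorphic branch near $D_{\eta'}$, and this set contains $\{\mathcal V_K<\eta'\}$ by (R2). Apply (R3) and take real parts. This gives $\pi_p$ with uniform error at most $e^{-\eta'p+o(p)}$. Markov's inequality, applied to the differences $\pi_{j+1}-\pi_j$ for $j\ge p$, gives (8).

For (9), note that $Q=2(z-\zeta)\partial_z(u_\zeta-h)$ is a polynomial in $z$ of degree at most $p$, with $Q(\zeta)=1$. By (R1),

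$$
e^{-pg_E(\zeta)}\le\|Q\|_{\infty,E}\preceq\|Q\|_{0,E}\lesssim|u_\zeta-h|_{1,E}.\qquad∎
$$

The two rates separate near a corner. The role of the exterior angle in harmonic polynomial approximation is classical; see [13].

**Lemma 2.4.** *Let $x^*$ be an extreme point of $K$, and let $E\subset K$ be a simple polygon with $x^*\in\overline E$. Let $\zeta_d$ lie at distance $d$ from $x^*$, on the outward extension of the bisector of $K$ at $x^*$. Then $\eta_K(\zeta_d)/g_E(\zeta_d)\to\infty$ as $d\to0$.*

*Proof.* After a rigid motion, $x^*=0$, $\zeta_d=-d$ and $K\subset\{|\arg z|\le\vartheta\}$ with $0<\vartheta<\pi/2$. Write $Z=e^{i\vartheta}\ell_++e^{-i\vartheta}\ell_-$, where $\ell_\pm$ are linear forms with real coefficients and $0\le\ell_\pm\le L$ on $K$.

For $(a,b,c)\in\mathcal A$ we have $B_\pm:=(\ell_\pm(b)^2+\ell_\pm(c)^2)^{1/2}\le\ell_\pm(a)\le L$. The corresponding point $\xi\in D_\eta$ therefore satisfies

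$$
\operatorname{Re}\big(e^{\pm i\vartheta}\ell_\pm(\xi)\big)\ge B_\pm\Big(\cos\vartheta-\sqrt{\cos^2\vartheta+\sinh^2\eta}\Big)\ge-\frac{L\sinh^2\eta}{2\cos\vartheta}.
$$

By Lemma 2.2(4), $\sinh^2\eta_K(\zeta_d)\ge d\cos\vartheta/L$. Hence $\eta_K(\zeta_d)\ge c\sqrt d$ for small $d$, with $c>0$.

Near $0$, the polygon $E$ is a sector of opening $\omega\in(0,\pi)$. Fix $\beta$ with $\frac12<\beta<\frac{\pi}{2\pi-\omega}$, and measure the angle $\phi$ from the bisector of the complementary sector. The harmonic function $|z|^\beta\cos\beta\phi$ is positive on the closure of that sector, except at $0$. The maximum principle in a small disc gives $g_E(z)\le C|z|^\beta$, and the claim follows. ∎

*Proof of the lower bound in Theorem 2.1.* Let $K$ be the closed convex hull of $E$. Lemma 2.4 gives $\rho(E)>1$.

Take $\zeta$, $\eta$ and $\pi_p$ as in Lemma 2.3. Since $u_\zeta$ is harmonic, $\|\Delta\pi_p\|_{0,E}\lesssim e^{-\eta p}$. So there is $r\in\mathbb P_p$ with $\Delta r=\Delta\pi_p$ and $\|r\|_{0,E}\lesssim M_pe^{-\eta p}$. Applying (9) to $h=\pi_p-r$, we get

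$$
e^{-pg_E(\zeta)}\preceq|u_\zeta-\pi_p|_{1,E}+|r|_{1,E}\preceq M_pe^{-\eta p}.
$$

Take $p$-th roots and let $p\to\infty$. Then take the supremum over $\eta$ and $\zeta$. ∎

### 2.3 The upper bound on convex polygons

The argument adapts Dyn'kin's method of pseudoanalytic extension [10]. We extend the gradient of a polynomial along the complexified ellipses, so that its failure to be holomorphic is controlled by the Laplacian alone.

Let $K=\overline E$ be convex and fix $\lambda>\log\rho(E)$.

**Lemma 2.5.** *There is a smooth map $\xi:\mathbb C\to\mathbb C^2$ with*

$$
Z(\xi(z))=z,\qquad \xi(z)\in D_{g_E(z)+\lambda}\qquad\forall z\in\mathbb C.
$$

*It equals $(\operatorname{Re}z,\operatorname{Im}z)$ on $K$. For large $|z|$, it is holomorphic and $O(|z|)$.*

*Proof.* By (1), the open sets $U_{\mathcal E}=\{z\notin K:g_{\mathcal E}(z)<g_E(z)+\lambda\}$ cover $\mathbb C\setminus K$.

The capacity of an ellipse is the mean of its semiaxes. Let $\mathcal E_0\subset K$ have the largest capacity, $\gamma$. The Joukowski map shows that $|z|\le\gamma e^{g_{\mathcal E}(z)}+C$, uniformly in $\mathcal E\subset K$. Since $g_{\mathcal E_0}(z)=\log(|z|/\gamma)+o(1)$, we obtain

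$$
\eta_K(z)=g_{\mathcal E_0}(z)+o(1)=\log(|z|/\gamma)+o(1)\qquad(z\to\infty).\tag{10}
$$

Thus $U_{\mathcal E_0}$ contains a neighbourhood of infinity.

On $U_{\mathcal E}$, the map $\xi_{\mathcal E}$ has the two displayed properties. By Lemma 2.2(1), so does $(\operatorname{Re}z,\operatorname{Im}z)$ on a neighbourhood of $K$. Glue these maps with a finite smooth partition of unity in which only $\xi_{\mathcal E_0}$ is used near infinity. Both properties are preserved, because $Z$ is linear and each $D_\eta$ is convex. ∎

*Proof of the upper bound in Theorem 2.1.* Let $f\in\mathbb P_{p-2}$ with $\|f\|_{\infty,E}=1$, and take any $q\in\mathbb P_p$ with $\Delta q=f$. Define

$$
\varphi(z)=(\partial_1q-i\partial_2q)(\xi(z)).
$$

Then $\varphi=O(|z|^{p-1})$ at infinity. In the coordinates $Z=\xi_1+i\xi_2$ and $W=\xi_1-i\xi_2$, we have $\partial_1-i\partial_2=2\partial_Z$ and $\Delta=4\partial_Z\partial_W$. As $Z(\xi(z))=z$, the chain rule gives

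$$
\psi:=\partial_{\bar z}\varphi=\tfrac12f(\xi(z))\,\partial_{\bar z}W(\xi(z)).
$$

The function $\psi$ is supported in a closed disc $B$ independent of $p$. By Lemma 2.2(2), $|\psi|\lesssim e^{p(g_E+\lambda)}$.

Fix $\varepsilon>0$, and let $T_p$ be the Fekete polynomials of $K$. For $\zeta\in B$, set $Q_\zeta=T_p/T_p(\zeta)$ if $g_E(\zeta)\ge\varepsilon$, and $Q_\zeta=1$ otherwise. Then $Q_\zeta(\zeta)=1$. For large $p$, (R1) gives $\|Q_\zeta\|_{\infty,K}\le e^{-p(g_E(\zeta)-\varepsilon)}$ for all $\zeta\in B$. Consequently,

$$
\sigma(z)=\frac1\pi\int_B\frac{Q_\zeta(z)}{z-\zeta}\,\psi(\zeta)\,dA(\zeta)
\qquad\text{satisfies}\qquad\|\sigma\|_{\infty,K}\lesssim e^{p(\lambda+\varepsilon)}.
$$

The function $\sigma$ differs from the Cauchy transform of $\psi$ by a polynomial in $z$ of degree at most $p-1$. Hence $\varphi-\sigma$ is entire and $O(|z|^{p-1})$. By Liouville's theorem, it equals $\partial_1h-i\partial_2h$ for some $h\in\mathbb H_p$.

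The polynomial $r=q-h$ solves $\Delta r=f$, and $|\nabla r|=|\sigma|$ on $K$. After subtracting its mean, we conclude that $M_p\preceq e^{p(\lambda+\varepsilon)}$. Finally, $\lambda>\log\rho(E)$ and $\varepsilon>0$ were arbitrary. ∎

## 3 Divergence of the $p$-version

A small coercivity constant need not affect the discrete solution. Here we show that it does. Set $\rho_{\mathcal T}=\max_{E\in\mathcal T}\rho(E)>1$.

### 3.1 Analytic loading terms

Virtual Element solutions are usually examined through their energy projection and their values on the edges. We therefore also consider

$$
N_p(v)=\sum_{E\in\mathcal T}\big(\|\Pi^\nabla_pv\|_{1,E}+\|v\|_{0,\partial E}\big).
$$

**Theorem 3.1.** *For every mesh and every $R\in(1,\rho_{\mathcal T})$, there is a load $f$, real analytic on $\mathbb R^2$, for which the solutions of (2) satisfy*

$$
\limsup_{p\to\infty}N_p(u_p)^{1/p}\ge R,\qquad\limsup_{p\to\infty}\|u_p\|_{0,\Omega}^{1/p}\ge R^2 .
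$$

*If all elements are convex, these upper limits are at most $\rho_{\mathcal T}$ and $\rho_{\mathcal T}^2$, respectively, for every $f\in L^2(\Omega)$.*

*Proof.* We first check that $N_p(v)^2\asymp a_p(v,v)$ on $V_p$. The bound $a_p(v,v)\preceq N_p(v)^2$ follows from (4). Conversely, if $\bar v_E$ is the mean of $v$ on $E$, then (4) gives

$$
\|\Pi^\nabla_pv-\bar v_E\|_{1,E}+\|v-\bar v_E\|_{0,\partial E}\preceq a_p(v,v)^{1/2}.
$$

The constants $\bar v_E$ obey the same bound, as one sees by passing across edges from $E$ to $\partial\Omega$.

We also have

$$
\min_E\alpha_*(p,E)\,|u_p|^2_{1,\Omega}\le a_p(u_p,u_p)\le\|f\|_{0,\Omega}\|u_p\|_{0,\Omega}.
$$

With Theorem 1.1 and the Poincaré inequality, this proves the upper bounds. It also reduces both lower bounds to $\limsup a_p(u_p,u_p)^{1/p}\ge R^2$.

Choose $E$ with $\rho(E)=\rho_{\mathcal T}$. Test (2) with the bubble whose projection is the polynomial $\mu_p$ of (6). By (7),

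$$
a_p(u_p,u_p)^{1/2}\succeq M_p(E)\,|(f,\mu_p)_{0,E}| .
$$

Fix $\varepsilon>0$ with $\rho_{\mathcal T}e^{-2\varepsilon}\ge R$. It suffices to find an analytic $f$ with $|(f,\mu_p)_{0,E}|\ge e^{-2\varepsilon p}$ for infinitely many $p$.

Let $X_\delta$ be the Banach space of bounded holomorphic functions on $\{\xi\in\mathbb C^2:|\operatorname{Im}\xi|<\delta\}$ that are real on $\mathbb R^2$. Let $y_p$ maximize $|\mu_p|$ on $\overline E$. The set $\overline E$ is a finite union of closed parallelograms; pick one containing $y_p$. Apply (R1) in each of its affine coordinates, and use $g_{[-1,1]}\le C\operatorname{dist}(\cdot,[-1,1])^{1/2}$. This gives

$$
|\mu_p(\xi)|\le\|\mu_p\|_{\infty,E}\exp\big(C_0p|\xi-y_p|^{1/2}\big)\qquad\forall\xi\in\mathbb C^2.
$$

Define $F_p(\xi)=\mu_p(\xi)\exp\big(-Lp\sum_j(\xi_j-y_{p,j})^2\big)$. Choose $L$ large, and then $\delta$ small, so that

$$
\max_{s\ge0}(C_0s^{1/2}-Ls^2)+C_0\delta^{1/2}+L\delta^2\le\varepsilon .
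$$

Then $\|F_p\|_{X_\delta}\preceq e^{\varepsilon p}$.

By Markov's inequality, $|\mu_p|\ge\frac12\|\mu_p\|_{\infty,E}$ on the part of the parallelogram within distance $cp^{-2}$ of $y_p$. Since $F_p\mu_p\ge0$ on $E$, it follows that $(F_p,\mu_p)_{0,E}\succeq1$. So the functionals $f\mapsto e^{2\varepsilon p}(f,\mu_p)_{0,E}$ have unbounded norms on $X_\delta$. The uniform boundedness principle provides $f$. ∎

### 3.2 An explicit harmonic solution

The next example has zero load, so it does not depend on how the loading term is discretized.

**Theorem 3.2.** *Fix any mesh. Let $K$ be the closed convex hull of $\Omega$, and let $\zeta$ lie outside $K$ on the bisector at one of its extreme points. Let $u_p\in\widehat V_p$ interpolate $u=\log|z-\zeta|$ at the nodes on $\partial\Omega$ and satisfy $a_p(u_p,v)=0$ for all $v\in V_p$. If $\zeta$ is close enough to that extreme point, depending on the mesh, then there is $c>0$ such that*

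$$
\|u_p\|_{0,\Omega}\ge\|\Pi^0_{p-2}u_p\|_{0,\Omega}\ge e^{cp}\qquad\text{for all large }p .
$$

The proof rests on the fact that the method implicitly approximates by harmonic polynomials.

**Lemma 3.3.** *Let $v\in V_p(E)$ satisfy $a_p^E(v,b)=0$ for all bubbles $b$, and put $k=v-\Pi^\nabla_pv$. Then there is $h\in\mathbb H_p$ with $|\Pi^\nabla_pv-h|_{1,E}^2\preceq S^E(k,k)$.*

*Proof.* Let $\bar b$ be the mean of $b$. The assumption reads

$$
a^E(\Pi^\nabla_pv,b)+S^E(k,b)-S^E(k,\Pi^\nabla_pb-\bar b)-S^E(k,1)\,\bar b=0 .
$$

Each of the last three terms has the form $a^E(r,b)$, where $r\in\mathbb P_p$ is independent of $b$ and $|r|_{1,E}^2\preceq S^E(k,k)$:

* We have $S^E(k,b)=|E|^{-1}\big(\sum_\alpha\mathrm{dof}_\alpha(k)q_\alpha,b\big)_{0,E}$, the sum running over the internal moments. Apply Lemma 1.2 and integrate by parts.
* For the next term, represent the functional $q\mapsto S^E(k,q-\bar q)$ on $\mathbb P_p$ in the product $a^E$, and use $S^E(q,q)\preceq\|q\|_{1,E}^2$.
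* For the last term, use $\bar b=-|E|^{-1}a^E(x_1^2/2,b)$.

Adding these three polynomials, with their signs, to $\Pi^\nabla_pv$ gives $h\in\mathbb P_p$ with $a^E(h,b)=0$ for all bubbles. Thus $\Delta h$ is orthogonal to $\mathbb P_{p-2}$, and $h$ is harmonic. ∎

*Proof of Theorem 3.2.* Let $E$ be an element whose closure contains the extreme point, and write $g=g_E(\zeta)$. By Lemma 2.4, we can choose $\eta$ with $2g<\eta<\eta_K(\zeta)$. Take $\pi_p$ from (8) and set $w=u_p-\pi_p$.

Let $w_0\in\widehat V_p$ agree with $w$ at the nodes on $\partial\Omega$, its other degrees of freedom being zero. By (3) and (8), $a_p(w_0,w_0)\preceq e^{-2\eta p}$. Since $w-w_0\in V_p$, polynomial consistency gives

$$
a_p(w,w-w_0)=-(\nabla\pi_p,\nabla(w-w_0))_{0,\Omega}=(\Delta\pi_p,\Pi^0_{p-2}w)_{0,\Omega}.
$$

Therefore

$$
a_p(w,w)\preceq e^{-2\eta p}+e^{-\eta p}\|\Pi^0_{p-2}w\|_{0,\Omega}.\tag{11}
$$

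Apply Lemma 3.3 to $u_p$ on $E$, noting that $u_p-\Pi^\nabla_pu_p=w-\Pi^\nabla_pw$. The resulting $h\in\mathbb H_p$ satisfies

$$
u-h=(u-\pi_p)-\Pi^\nabla_pw+(\Pi^\nabla_pu_p-h).
$$

Hence (9) gives $e^{-2gp}\preceq e^{-2\eta p}+a_p(w,w)$. Together with (11), this yields $\|\Pi^0_{p-2}w\|_{0,\Omega}\succeq e^{(\eta-2g)p}$ for large $p$. The claim follows because the $\pi_p$ are uniformly bounded. ∎

**Remark 1.** On meshes of convex polygons, Theorem 1.1 also gives a positive result. The factor $\alpha^*(p)/\alpha_*(p)$ in the abstract error estimate recalled in [1, Section 1.1] equals $\rho_{\mathcal T}^{2p+o(p)}$. So the method converges whenever the approximation terms in that estimate are $O(R^{-p})$ with $R>\rho_{\mathcal T}^2$. Tests with solutions such as $\sin\pi x_1\sin\pi x_2$ on the unit square therefore cannot exhibit this divergence.

## 4 The number of smoothing steps of the multigrid algorithm

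We apply the W-cycle of [1] to the forms $a_\ell$, $1\le\ell\le p$. To exclude the ill-conditioning of the monomial basis, we keep the orthonormal coordinates of [1]. Their Euclidean product is

$$
(v,w)_\ell=\sum_{\text{nodes }x}v(x)w(x)+\sum_E|E|^{-2}(\Pi^0_{\ell-2}v,\Pi^0_{\ell-2}w)_{0,E},\qquad\Pi^0_{-1}=0 .
$$

Define $A_\ell$ on $V_\ell$ by $(A_\ell v,w)_\ell=a_\ell(v,w)$. Let $\Lambda_\ell$ be its largest eigenvalue, and let $G_\ell=\mathrm{Id}-\Lambda_\ell^{-1}A_\ell$ be the Richardson operator.

The prolongation $I_\ell:V_{\ell-1}\to V_\ell$ preserves the values on the edges and satisfies $\Pi^0_{\ell-2}I_\ell v=\Pi^0_{\ell-3}v$. In coordinates, this is the prolongation of [1]. Let $P_\ell$ be its adjoint with respect to $a_{\ell-1}$ and $a_\ell$. With $m$ smoothing steps, the error propagators are

$$
\mathbb E_1=0,\qquad\mathbb E_\ell=G_\ell^m\big(\mathrm{Id}-I_\ell(\mathrm{Id}-\mathbb E_{\ell-1}^2)P_\ell\big).
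$$

Operator norms refer to the energy norms $a_\ell(\cdot,\cdot)^{1/2}$.

**Theorem 4.1.** *Let $m(p)$ be the least $m$ such that $\|\mathbb E_\ell\|\le\frac12$ for all $\ell\le p$. On every mesh,*

$$
\liminf_{p\to\infty}m(p)^{1/p}\ge\rho_{\mathcal T}^2>1 .
$$

*If all elements are convex, then $m(p)=\rho_{\mathcal T}^{2p+o(p)}$.*

*Proof. Lower bound.* Fix $E\in\mathcal T$ and $2\le\ell\le p$. The bubble $b$ with $\Pi^0_{\ell-2}b=1$ has $(b,b)_\ell=|E|^{-1}$ and $a^E(\Pi^\nabla_\ell b,x_1^2/2)=-|E|$. Hence $\Lambda_\ell\gtrsim1$.

Let $\mu\in\mathbb P_{\ell-2}$ have unit norm in $L^2(E)$ and be orthogonal to $\mathbb P_{\ell-3}$. Define $w\in V_\ell$ by $a_\ell(w,v)=(\mu,v)_{0,E}$ for all $v\in V_\ell$. Then $(A_\ell w,A_\ell w)_\ell\le|E|^2$. Moreover, $(\mu,I_\ell v)_{0,E}=0$ for all $v\in V_{\ell-1}$. So $P_\ell w=0$ and $\mathbb E_\ell w=G_\ell^mw$.

Take $m=m(p)$. Since $(1-x)^{2m}\ge1-2mx$ on $[0,1]$,

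$$
\tfrac14a_\ell(w,w)\ge a_\ell(G_\ell^mw,G_\ell^mw)\ge a_\ell(w,w)-2m\Lambda_\ell^{-1}|E|^2 .
$$

Thus $a_\ell(w,w)\lesssim m$. Testing with bubbles and using (7), we find

$$
|(\mu,\nu)_{0,E}|\preceq\sqrt m\,\|\Delta_\ell^*\nu\|_{0,E}\qquad\forall\nu\in\mathbb P_{\ell-2}.
$$

Choose $\nu=(\Delta_\ell\Delta_\ell^*)^{-1}\mu$ and $r=\Delta_\ell^*\nu$. Then $\Delta r=\mu$ and $\|r\|_{0,E}^2=(\mu,\nu)_{0,E}$, so $\|r\|_{0,E}\preceq\sqrt m$.

Every element of $\mathbb P_{p-2}$ is an orthogonal sum of multiples of $p-1$ such polynomials $\mu$, one for each level. Therefore $M_p(E)^2\preceq m(p)$, and Theorem 2.1 applies.

*Upper bound.* Let $M=\max\{M_\ell(E):2\le\ell\le p,\ E\in\mathcal T\}$. On convex elements, Theorem 2.1 gives $M=\rho_{\mathcal T}^{p+o(p)}$. By (3), Lemma 1.3 and the inverse estimates,

$$
M^{-2}(v,v)_\ell\preceq a_\ell(v,v)\preceq(v,v)_\ell,\qquad(I_\ell v,I_\ell v)_\ell\preceq(v,v)_{\ell-1}.
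$$

So there is $\kappa\preceq M^2$ such that $\|G_\ell\|\le1-1/\kappa$ and $\|P_\ell\|^2=\|I_\ell\|^2\le\kappa$ for $2\le\ell\le p$. If $\|\mathbb E_{\ell-1}\|\le\frac12$, then $\|\mathbb E_\ell\|\le e^{-m/\kappa}(1+\frac54\kappa)$. By induction, every $m\ge\kappa\log(2+3\kappa)$ is sufficient. ∎

**Remark 2.** Theorems 1.1, 3.1, 3.2 and 4.1 remain true, with the same proofs, if the internal moments are dropped from $S^E$ as in [5], or if $S^E$ is multiplied by a fixed power of $p$. Such a rescaling is therefore no remedy. By contrast, the orthonormal moments of [1] control $\|\Pi^0_{p-2}v\|_{0,E}$ directly, so (3) gives an algebraic bound. We make no claim about stabilizations weighted by the diagonal of the consistency matrix.

## 5 The rate on regular polygons

Since $g_E(z)=\log(|z|/\operatorname{cap}E)+o(1)$ at infinity, (1) and (10) give

$$
\rho(E)\ge\frac{\operatorname{cap}E}{\max_{\mathcal E\subset\overline E}\operatorname{cap}\mathcal E}\qquad\text{for convex }E.\tag{12}
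$$

For a regular $N$-gon, the denominator is the inradius $r$. To see this, centre the polygon at $0$, and write an inscribed ellipse as $a+T\overline{\mathbb D}$, where $\mathbb D$ is the unit disc and $T$ is symmetric positive semidefinite. Summing $n_j\cdot a+n_j\cdot Tn_j\le r$ over the unit normals $n_j$ gives $\frac12\operatorname{tr}T\le r$.

The known capacities of regular polygons [14, Section 5.2] then give $\rho>1.46$ for the equilateral triangle and $\rho>1.06$ for the regular hexagon. For the square, (12) is an equality.

**Theorem 5.1.** *If $E$ is a square, then*

$$
\rho(E)=c_0:=\frac{\Gamma(1/4)^2}{2\pi^{3/2}}=1.1803\ldots
$$

*Hence, on a mesh of squares, both $1/\alpha_*(p,E)$ and $m(p)$ equal $(1.3932\ldots)^{p+o(p)}$.*

*Proof.* The number $\rho$ is invariant under similarities, so take $K=\overline E=[-1,1]^2$. Its capacity is $c_0$, and (12) gives $\rho\ge c_0$.

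For the converse, by Lemma 2.2(4), it suffices to show that each level curve $\{g_E=g\}$ lies in $Z(D_\eta)$, where $e^\eta=c_0e^g$. That set is compact and convex, so we compare support functions in an arbitrary direction $e^{i\phi}$. Put $s=e^{-4g}\in(0,1)$.

The set $\mathcal A$ contains all triples $(0,b,c)$ with $b_j^2+c_j^2\le1$ for $j=1,2$. So the support function of $Z(D_\eta)$ is at least

$$
\sqrt{\sinh^2\eta+\cos^2\phi}+\sqrt{\sinh^2\eta+\sin^2\phi}.
$$

The square of this expression is $\cosh2\eta+(\sinh^22\eta+\sin^22\phi)^{1/2}$. By concavity in $\sin^22\phi\in[0,1]$, it is at least $e^{2\eta}+e^{-2\eta}\sin^22\phi$. Thus the support function is at least $c_0e^gJ_1(s)$, where

$$
J_1(s)=(1+c_0^{-4}s\sin^22\phi)^{1/2}
$$

is concave.

The exterior Schwarz–Christoffel map of $K$ satisfies $\Psi'(w)=c_0(1+w^{-4})^{1/2}$ and $\Psi(w)=c_0w+O(w^{-3})$. The support function of the level curve is $H(g)=\max_{|w|=e^g}\operatorname{Re}(e^{-i\phi}\Psi(w))$. At a maximizer $w=e^{g+i\theta}$, the outward normal $w\Psi'(w)$ equals $H'(g)e^{i\phi}$. Also,

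$$
(w\Psi'(w))^2=c_0^2e^{2g}\big((1+s)\cos2\theta+i(1-s)\sin2\theta\big).
$$

Eliminating $\theta$ gives

$$
H'(g)=c_0e^gn(s),\qquad n(s)=\Big(\frac{\cos^22\phi}{(1+s)^2}+\frac{\sin^22\phi}{(1-s)^2}\Big)^{-1/4}.
$$

The function $n^2$ is a weighted power mean of order $-2$ of $1+s$ and $1-s$. Hence it is concave, and so is $n$. Since $H(g)-c_0e^g\to0$ as $g\to\infty$, integration gives $H(g)=c_0e^gJ_2(s)$, where

$$
J_2(s)=1+\int_0^\infty e^y\big(1-n(se^{-4y})\big)\,dy
$$

is convex.

It remains to check $J_2\le J_1$ at the endpoints. At $s=0$, both functions equal $1$. At $s=1$, we have $H(0)=|\cos\phi|+|\sin\phi|$, and the inequality becomes

$$
1+|\sin2\phi|\le c_0^2+c_0^{-2}\sin^22\phi .
$$

This follows from $|\sin2\phi|\le\frac14c_0^2+c_0^{-2}\sin^22\phi$ and $c_0^2>\frac43$. ∎
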